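# Wide buckets and current edges in the preflow-push max-flow algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The preflow-push method finds a maximum flow in a network with $n$ nodes and $m$ edges using $O(n^2\sqrt m)$ pushes, provided it always selects an active node on the highest level. This bound holds with or without "current edges". We ask what happens if the levels are grouped into buckets of width $c$ and any active node of the highest bucket may be selected. For $1\le c\le n\le m\le n^2$, we show that the worst-case number of pushes is $\Theta(n^2\sqrt m+cnm)$ with current edges, but $\Theta(n^2\sqrt{cm}+cnm)$ if a push may use any eligible edge. Thus current edges can save a polynomial factor in the number of pushes. If the buckets are replaced by a sliding window of $c$ levels, then the larger bound is tight in both cases.

*Keywords:* Analysis of algorithms; Max-flow problem; Preflow-push method; Current edges; Relaxed priorities; Lower bounds

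## 1. Introduction

The preflow-push method of Goldberg and Tarjan [8] computes a maximum flow by moving excess from higher to lower levels. It leaves two choices open in each iteration: an active node, and an eligible edge out of that node. The first choice is known to matter. With arbitrary nodes the worst-case number of pushes is $\Theta(n^2m)$, and with nodes on the highest level it is $\Theta(n^2\sqrt m)$ [3,8]. Here $n$ and $m$ count the nodes and the edges.

The second choice has seemed immaterial. Cheriyan and Maheshwari [3] analyzed the highest-level rule for the *current edges* implementation, in which a node stays with one edge as long as that edge is eligible. Tunçel [11] showed that the bound also holds for the *standard* algorithm, which may use any eligible edge. Cheriyan and Mehlhorn [4] reproved this with a short potential function argument. They implement the rule by keeping one bucket of nodes for each level.

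We ask how exactly the highest level has to be known, and whether current edges are still dispensable when it is known only roughly. The *bucket rule* puts $c$ consecutive levels into each bucket and selects any active node in the highest bucket that has one. The *window rule* selects any active node that is fewer than $c$ levels below the highest active node. For $c=1$, both are the highest-level rule. Table 1 gives our results.

**Table 1.** Worst-case number of pushes, for $1\le c\le n\le m\le n^2$

| | Current edges | Standard algorithm |
|---|---|---|
| Bucket rule | $\Theta(n^2\sqrt m+cnm)$ | $\Theta(n^2\sqrt{cm}+cnm)$ |
| Window rule | $\Theta(n^2\sqrt{cm}+cnm)$ | $\Theta(n^2\sqrt{cm}+cnm)$ |

The worst case is taken over networks with $O(n)$ nodes and $O(m)$ edges, over the orders of the edge lists, and over all choices that the algorithm leaves open. Heuristics such as global relabeling are not used.

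With current edges, the $O(n^2\sqrt m)$ bound therefore survives buckets of width $n/\sqrt m$. About $2\sqrt m$ buckets suffice, and the order of work inside a bucket is irrelevant. In the other three cases the bound survives only for constant $c$. For example, if $m=\Theta(n)$ and $c=\Theta(\sqrt n)$, then the worst case of the bucket rule is $\Theta(n^{5/2})$ with current edges and $\Theta(n^{11/4})$ without them. We know of no earlier selection rule for which such a separation was proved.

Our upper bounds combine the potential function and the cheap and expensive phases of [4] with a simple form of the flow atoms of [3,11]. The closest earlier use of groups of levels is Cherkassky's $O(n^2\sqrt m)$ blocking flow algorithm [5], see also Galil [6]. It cuts a layered network into blocks and follows a prescribed path search inside each block. Goldberg's partial augment-relabel algorithm [7] also moves excess over several levels in a prescribed order. Wide buckets are familiar from shortest path algorithms [9], and the work wasted by inexact priorities has been bounded for several other problems [1].

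The case $c=1$ of our lower bounds is due to [3]. Reusing a complete bipartite graph of unit edges as the distances grow is an idea of Zadeh [12]. The main new part of our construction is a subnetwork whose wide layers stay on bucket boundaries while the other labels rise.

Max-flow algorithms with much better running times are known, see for example [2,10]. Our subject is the behavior of the basic method, and we do not improve on those running times.

Section 2 fixes the terminology. Section 3 proves the upper bounds, and Section 4 proves the lower bounds.

## 2. The preflow-push method and the selection rules

### 2.1. The method

A network is a directed graph with nonnegative edge capacities, a source $s$ and a sink $t$. We assume $m\ge n$. A *preflow* assigns to each edge a flow between zero and its capacity, so that every node other than $s$ has nonnegative *excess*, i.e., inflow minus outflow. A node other than $s$ and $t$ is *active* if it has positive excess. The *residual capacity* of $(v,w)$ is the unused capacity of $(v,w)$ plus the flow on $(w,v)$. If it is positive, then $(v,w)$ is a *residual edge*.

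Each node $v$ has a label, or *level*, $d(v)$. A residual edge $(v,w)$ is *eligible* if $d(w)<d(v)$. Initially the edges out of $s$ are saturated, no other edge carries flow, $d(s)=n$, and all other labels are zero. As long as active nodes exist, an *iteration* selects one of them, say $v$, and does the following.

- If $v$ has an eligible edge, it *pushes* across one such edge. The amount pushed is the minimum of the excess of $v$ and the residual capacity. The push is *saturating* if it exhausts the residual capacity. Otherwise it is *nonsaturating*, and $v$ becomes inactive.
- If $v$ has no eligible edge, it is *relabeled*: $d(v)$ grows by one.

**Proposition 1** [8]**.** *Labels stay below $2n$, and every push goes down exactly one level. There are at most $2n^2$ relabelings, at most $2nm$ saturating pushes, and $O(n^2m)$ pushes in all.*

In the current edges implementation, each node has a fixed list of its outgoing edges and the reversals of its incoming edges. A push uses the first eligible edge of the list. An edge out of $v$ that is not eligible cannot become eligible before $v$ is relabeled, so one scan of the list per label suffices.

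Call a push out of $v$ a *switch* if the previous push out of $v$ was made from the same level but across a different edge. With current edges there are at most $2n\cdot 2m=4nm$ switches.

### 2.2. The rules

Fix an integer $c$ with $1\le c\le n$. *Bucket $j$* consists of the levels $jc,\dots,jc+c-1$, and $b(v)=\lfloor d(v)/c\rfloor$ is the bucket of $v$. Let $d^*$ be the largest label of an active node.

The *bucket rule* may select any active $v$ with $b(v)=\lfloor d^*/c\rfloor$. The *window rule* may select any active $v$ with $d(v)>d^*-c$. Every highest-level selection obeys the bucket rule, and every selection that obeys the bucket rule obeys the window rule.

## 3. The upper bounds

**Theorem 2.** *Let $1\le c\le n\le m$. The number of nonsaturating pushes is*

(a) *$O(n^2\sqrt{cm}+cnm)$ for the window rule, and hence for the bucket rule, with any choice of eligible edges;*

(b) *$O(n^2\sqrt m+cnm)$ for the bucket rule with current edges.*

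**Proof.** We keep one *token* on each active node. A nonsaturating push across $(v,w)$ is said to push the token of $v$. The token moves to $w$ if the push activates $w$, and is destroyed otherwise. A relabeling of $v$, or a saturating push out of $v$, destroys the token of $v$; afterwards each active node without a token gets a new one. At most $n+2n^2+4nm\le 7nm$ tokens are created.

A token is pushed out of consecutive, decreasing levels. If it is pushed out of all $2c$ levels of buckets $j$ and $j-1$, we call its $c$ pushes out of the levels of bucket $j$ a *$j$-crossing*. All but at most $3c$ pushes of a token belong to crossings. So if there are $C$ crossings, the number of nonsaturating pushes is at most

$$cC+21cnm. \tag{1}$$

For $j\ge1$, a *$j$-phase* is a maximal sequence of consecutive iterations that each begin with $d^*\ge jc$. Phases for different $j$ may be nested. Every $j$-crossing lies within one $j$-phase, and we assign it to that phase.

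Each $j$-phase directly follows a relabeling from $jc-1$ to $jc$. Hence there are at most $2n^2/c$ phases, over all $j$.

Let $n_j$ denote the number of nodes, active or not, in bucket $j$. Define

$$d'(v)=|\{w: b(w)\le b(v)\}|+|\{w: b(w)<b(v)\}|,\qquad \Phi=\sum_{v\text{ holds a token}}d'(v).$$

Creating a token adds at most $2n$ to $\Phi$. Nothing else increases $\Phi$: tokens only move down, and relabeling $v$ does not increase $d'(w)$ for $w\ne v$. So the total decrease of $\Phi$ is at most $14n^2m$. The last push of a $j$-crossing decreases $\Phi$ by $n_j+n_{j-1}$.

**Claim 3.** *Under the window rule, if $Q$ crossings are assigned to a $j$-phase, then $n_{j-1}\ge Q$ throughout the phase.*

During the phase, only nodes above level $(j-1)c$ are selected. Each of the $Q$ tokens is eventually pushed out of level $(j-1)c$, so it still exists when the phase ends, and it is then in bucket $j-1$. These tokens lie on distinct nodes. No node enters bucket $j-1$ during the phase, and the claim follows.

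For part (a), call a phase *cheap* if $Q\le\sqrt{cm}$, and *expensive* otherwise. By Claim 3, each crossing assigned to an expensive phase decreases $\Phi$ by at least $\sqrt{cm}$. Thus

$$C\le \frac{2n^2}{c}\sqrt{cm}+\frac{14n^2m}{\sqrt{cm}}=16n^2\sqrt{m/c},$$

and (1) gives part (a).

For part (b), we show that many crossings force *every* level of the bucket to be large. Given a $j$-phase, let $X$ be the number of relabelings and switches made during the phase by nodes that are in bucket $j$ when selected. Each operation is counted for at most one phase. So the values $X$ sum to at most $2n^2+4nm\le 6nm$.

**Claim 4.** *Under the bucket rule, if $Q$ crossings are assigned to a $j$-phase, then $n_j\ge c(Q-X)$ throughout the phase.*

**Proof.** For $jc-1\le \ell<jc+c$, let $V_\ell$ be the set of nodes that the $Q$ tokens visit on level $\ell$. No node below level $jc$ is selected during the phase. So all $Q$ tokens are on level $jc-1$ when the phase ends, and $|V_{jc-1}|=Q$.

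Let $\ell\ge jc$. During the phase, every node of $V_{\ell-1}$ receives a push made from level $\ell$ by a node of $V_\ell$. A node that uses $k$ different edges for these pushes makes at least $k-1$ switches. Hence $|V_{\ell-1}|-|V_\ell|$ is at most the number of switches made on level $\ell$ during the phase. Summing over levels, $Q-|V_\ell|$ is at most the number of switches counted by $X$.

A node of $V_\ell$ is on level $\ell$ throughout the phase, unless one of its relabelings is counted by $X$. So each of the $c$ levels of bucket $j$ has at least $Q-X$ nodes throughout the phase. This proves the claim.

Now call a phase cheap if $Q\le X+\sqrt m$, and expensive otherwise. By Claim 4, each crossing assigned to an expensive phase decreases $\Phi$ by at least $c\sqrt m$. Thus

$$C\le 6nm+\frac{2n^2}{c}\sqrt m+\frac{14n^2m}{c\sqrt m}=6nm+\frac{16n^2\sqrt m}{c},$$

and (1) gives part (b). $\square$

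To implement the bucket rule, keep an unordered list of the active nodes of each bucket, and a pointer to the highest nonempty list. The pointer moves up by one at most $2n^2/c$ times, so it makes $O(n^2/c)$ moves in all. Scanning the edge lists takes $O(nm)$ time. We obtain the following.

**Theorem 5.** *For $1\le c\le n\le m$, the bucket rule with current edges can be implemented to run in time $O(n^2\sqrt m+cnm)$. This is $O(n^2\sqrt m)$ for $c=O(n/\sqrt m)$.*

## 4. The lower bounds

In this section $n$ and $m$ are parameters of the construction.

**Theorem 6.** *Let $1\le c\le n\le m\le n^2$. In each of the following cases there is a network with $\Theta(n)$ nodes, $O(m)$ edges and polynomially bounded integer capacities, on which some execution makes the stated number of nonsaturating pushes:*

(a) *$\Omega(cnm)$, for the bucket rule with current edges;*

(b) *$\Omega(n^2\sqrt{cm})$, for the window rule with current edges, if $cm\le n^2$;*

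(c) *$\Omega(n^2\sqrt{cm})$, for the bucket rule in the standard algorithm, if $cm\le n^2$.*

This yields all the lower bounds of Table 1. Part (a) applies to all four entries. So does the $\Omega(n^2\sqrt m)$ bound given by part (b) for $c=1$, since that execution obeys the highest-level rule. Finally, if $cm>n^2$, then $cnm>n^2\sqrt{cm}$ and part (a) suffices.

We describe only an initial part of each execution. Unless we say otherwise, every selected node is a highest active node.

### 4.1. Setting the labels

**Lemma 7.** *Let $D$ be an acyclic capacitated graph with $N$ nodes and given edge lists. Let $a$ be a node without incoming edges, and let $M$ be a positive integer. Let each node have an integer height $h(v)$ with $1\le h(v)\le\Lambda$, such that $h(v)\le h(w)+1$ for every edge $(v,w)$.*

*By adding $\Lambda+2$ nodes and $O(N+\Lambda)$ edges, we can extend $D$ to a network in which a highest-level execution with current edges reaches the following state. The labels in $D$ equal the heights, and the edges of $D$ carry no flow. The only active node is $a$, with excess $M$. All residual edges leaving $D$ lead to $s$, and $d(s)>\Lambda$.*

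**Proof.** Add $s$ and a path $\rho_\Lambda\to\dots\to\rho_1\to\rho_0=t$ with capacities $N+\Lambda$, and put $h(\rho_i)=i$. Add an edge $(s,a)$ of capacity $M$, and a unit edge from $s$ to every other node except $t$. Give each node $v\ne a$ of $D$ a unit *drain edge* $(v,\rho_{h(v)-1})$. Drain edges and path edges come first in their lists.

We treat $\rho_1,\dots,\rho_\Lambda$, and then the nodes of $D$ in reverse topological order, with $a$ last. When the turn of $v$ comes, all active nodes are on level zero, and all residual edges out of $v$ lead to levels at least $h(v)-1$. So $v$ can be relabeled $h(v)$ times. If $v\neq a$, it then pushes its unit to $\rho_{h(v)-1}$, and the unit runs down the path to $t$. At the end all drain edges are saturated. $\square$

We always take $\Lambda$ to be the largest label that our description reaches in $D$; this will be $O(n)$. We may then ignore everything outside $D$.

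To *flip* an active node is to relabel it twice in a row. This is possible whenever all residual edges out of the node lead to higher levels.

### 4.2. The basic network

Let $q,r\ge1$ and $1\le L\le L'<H$. Put $F=qr$, and let $M\ge F$. The graph $D$ has the following parts.

- A node $a$ and nodes $x_1,\dots,x_q$, all of height $H$.
- $r$ *feeders*. Feeder $j$ is a directed path with heights $H-1,\dots,H-L$ and first node $u_j$.
- One or more *lanes*. Lane $k$ is a directed path with heights $H-1,\dots,H-L'$ and first node $g_k$.
- All edges $(a,u_j)$, $(a,g_k)$ and $(u_j,x_i)$.
- One edge from each $x_i$ to some $g_k$, with equally many for each lane.

The edges $(u_j,x_i)$ have capacity one. All other edges have capacity $M+1$, so they are never saturated in the forward direction. The last node of a feeder or lane is its *foot*.

The lists are ordered as follows. A node of a feeder or lane lists first its edges to the nodes $x_i$, if any, then the edge back to its predecessor, and then the edge to its successor. The predecessor of a first node is $a$. A node $x_i$ lists $u_1,\dots,u_r$ before its lane. The node $a$ lists the feeders in order and then the lanes in order.

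Lemma 7 applies to $D$. The execution continues in *epochs*. An epoch starts with no flow in $D$, with all excess at $a$, and with $d(v)=h(v)+\lambda-H$ for all $v$ in $D$, where $\lambda=d(a)$. It ends in the same state, except that $\lambda$ has grown by two.

Suppose that all flow that has entered a feeder or lane has reached the foot, and that the foot is a highest active node. The foot can flip and push its whole excess back to its predecessor. That node is now the highest active node and lies below all its neighbors, so it can do the same. We continue until the first node of the path has flipped to level $\lambda+1$. We call this *climbing* the path. It flips each node of the path once and cancels the flow on the path.

At the start of an epoch, the excess of $a$ runs down feeder 1. There follow $r$ rounds and a return.

*Round $j$.* We climb feeder $j$. Then $u_j$ pushes one *unit* to each $x_i$. It pushes the remaining excess, if any, to $a$; we call this excess the *bulk*. The bulk is positive if $j<r$.

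The round ends with a *descent*. Since $u_1,\dots,u_j$ are on level $\lambda+1$, the units move down their lanes, and the bulk moves down feeder $j+1$, or down lane 1 if $j=r$. No foot is selected during a descent, and no node is relabeled. For $j<r$, the descent ends with the bulk at the foot of its feeder and no active node above it. For $j=r$, it ends with all excess at the feet of the lanes.

We may begin a descent with pushes in any order that selects no foot. Since $L\le L'$, highest-level selection can always complete it.

*The return.* We treat the lanes in order. We climb lane $k$, after which $g_k$ pushes $r$ units back to each of its nodes $x_i$, and the rest, if any, back to $a$. Each of these $x_i$ in turn flips to level $\lambda+2$ and pushes one unit back to every $u_j$. The nodes $u_j$ pass these units on to $a$, because each of their edges to $x_1,\dots,x_q$ is saturated or leads to level $\lambda+2$. If there is a lane $k+1$, the excess of $a$ now runs down to its foot.

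After the last lane, $a$ holds all $M$ units and flips. Every node has flipped exactly once, and all flow in $D$ has been cancelled. This completes the epoch. Every push has used the first eligible edge of its list.

### 4.3. Current edges

**Proof of Theorem 6(a).** Take one lane, and let

$$r=n+1,\quad q=\lceil m/n\rceil,\quad L=1,\quad L'=c,\quad H=c+1,\quad M=F.$$

Run $n$ epochs. Begin each of the first $n$ descents of an epoch by pushing the units, one after another, until they have left the bucket of level $\lambda$. The bucket rule permits this, and no foot is selected. Each unit takes $(\lambda\bmod c)+1$ nonsaturating pushes.

Over $c$ consecutive epochs, $\lambda\bmod c$ takes every value once if $c$ is odd, and every value of one parity twice if $c$ is even. In both cases the numbers $(\lambda\bmod c)+1$ sum to at least $c^2/2$. The total is at least $\lfloor n/c\rfloor\, nq\,c^2/2\ge cnm/4$. $\square$

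For the other two parts, assume $cm\le n^2$ and put

$$p=\lceil\sqrt{m/c}\,\rceil,\quad r=p+1,\quad q=cp,\quad L=L'=H-1, \tag{2}$$

where $H$ is the least multiple of $c$ with $H\ge n/p+3c$. Then $q\le 2n$, $pH\le 9n$ and $qr\le 8m$. Moreover $L-c\ge n/p$.

Call an epoch *slow* if each of its first $p$ descents contains at least $q(L-c)$ nonsaturating pushes. A slow epoch has at least $qn\ge n\sqrt{cm}$ nonsaturating pushes. It therefore suffices to produce $\Omega(n)$ slow epochs.

**Proof of Theorem 6(b).** Use (2) with $p$ lanes and $M=F$, and run $n$ epochs. In each round, every lane receives $c$ units. When a descent begins, the lanes have no excess above their feet.

Begin each of the first $p$ descents as follows. For every lane, push its units down by $c-1,c-2,\dots,0$ levels, in this order. They now occupy the levels $\lambda-c+1,\dots,\lambda$. Then repeat $L-c$ times: in every lane push each unit down one level, lowest unit first, and then push the bulk down one level.

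The bulk is always a highest active node, and no selected unit is more than $c-1$ levels below it. So the window rule is obeyed. No two units merge and none reaches a foot, so the epoch is slow. $\square$

### 4.4. The standard algorithm

The bucket rule forbids the preceding execution, since the units of a lane would merge at the next bucket boundary. To keep them apart, we send them down a path that widens to $q$ nodes on the top level of each bucket. The difficulty is that labels grow by two in each epoch, whereas the boundaries are fixed. We therefore keep the labels of this path fixed for $c$ epochs, and then raise them by $2c$.

**Proof of Theorem 6(c).** For $c\le 2$, the highest-level execution of part (b) suffices. Let $c\ge3$. Use (2), but with a single lane, whose first node is $g$, and with $M=cF$.

Add to $D$ a *track* with layers $1,\dots,Z$, where $Z=H+2c-1$. Layer $\ell$ has height $\ell$. If $\ell\equiv-1\pmod c$, the layer is *wide* and has $q$ nodes. Otherwise it is a single node. Each node of layer $\ell>1$ has an edge to each node of layer $\ell-1$. For $e=0,\dots,c-1$, choose a node $y_e$ in layer $H-2+2e$ and add an *entry edge* $(g,y_e)$ of capacity $F$.

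No two wide layers are adjacent, so the track has $O(Z+qZ/c)=O(n)$ nodes and edges. The enlarged graph satisfies the hypotheses of Lemma 7.

We need the track edges to be usable in both directions. Give them capacity $(q+1)B$, for an integer $B$ chosen below, and change the construction of Lemma 7 as follows. Each of the $q$ nodes of layer $Z$ receives $B$ units from $s$ and has no drain edge. The drain edge from layer 1 to $t$ gets capacity $1+qB$. When the $i$th node of layer $Z$ has reached its height, its excess runs to $t$ through the $i$th node of every wide layer.

Afterwards all drain edges are saturated, as before, and each track edge has residual capacity at least $B$ in both directions. No later push moves more than $M$ units. By Proposition 1, a suitable $B=O(Mn^2m)$ ensures that no later push inside the track is saturating.

We run $\lceil n/c\rceil$ blocks of $c$ epochs. Each block will raise all labels of $D$ by $2c$ and restore all flows outside the track. Since $2c$ is a multiple of the bucket width, it suffices to describe the first block.

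*Epoch $e$, for $0\le e<c$.* Here $\lambda=H+2e$, and the labels of the track equal its heights. At the start, $a$ has excess $M-eF$, the edge $(a,g)$ carries $eF$ units, and the entry edges to $y_0,\dots,y_{e-1}$ are saturated. No other edge of $D$ outside the track carries flow. Any excess in the track lies on levels at most $\lambda-L=2e+1$, the level of the feet.

The node $g$ is on level $\lambda-1$, the node $y_e$ is on level $\lambda-2$, and the later entry nodes are on levels at least $\lambda$. The rounds proceed as in Section 4.2, except that $g$ uses $(g,y_e)$ as long as this edge is residual. So the units descend along the track, whose layer 1 we treat as a foot.

In round $r$, the units and the bulk, if any, meet at $g$. A push of $q$ units saturates the entry edge, and the bulk goes down the lane. Each descent ends as soon as no active node lies above level $\lambda-L$.

**Claim 8.** *If $\lambda\bmod c\ge2$, then the epoch can be made slow while obeying the bucket rule.*

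The levels $\lambda$, $\lambda-1$ and $\lambda-2$ lie in one bucket, and the top level of every lower bucket holds a wide layer. Begin each of the first $p$ descents by repeating the following step, as long as the bucket containing the units and the bulk lies entirely above level $\lambda-L$. Push the units, one after another, down to the next wide layer, sending the $i$th unit to its $i$th node. Then push the bulk down to the same level.

All these pushes are nonsaturating and are made from the highest bucket that has an active node. No two units merge. The units start on level $\lambda$ and end below level $\lambda-L+c$. This proves Claim 8.

If $e<c-1$, the bulk that reaches the foot of the lane has size $M-(e+1)F\ge F$. So the return works as before, with the bulk supplying the $F$ units that $g$ sends back to the nodes $x_i$. The residual entry edges lead to levels at least $\lambda$ and do not prevent the flip of $g$. The return leaves $(e+1)F$ units on $(a,g)$, and the conditions for epoch $e+1$ hold.

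If $e=c-1$, no bulk is left in round $r$. Before the return, we let all $M$ units run down to layer 1. At this time $g$ is on level $\gamma=H+2c-3$, and the foot of the lane is on level $2c-1$.

**Claim 9.** *From this state, highest-level selection can raise all labels of the track by $2c$, cancel the flow on all entry edges, and bring all $M$ units to the foot of the lane, without changing any other label.*

**Proof.** We keep the excess in the track together and call it the *load*. At first, ignore the entry edges.

Suppose that the load has arrived at a layer that lies one level below its neighboring layers. Then the whole layer can be flipped. For a wide layer, the load goes back and forth between an adjacent single node and the nodes of the layer, flipping one of them on each visit. Afterwards the load can move to either neighboring layer.

We make sweeps $i=1,\dots,Z+c-1$. Sweep $i$ flips the layers from $\min(i,Z)$ down to $\max(1,i-c+1)$, in this order. We show by induction that the sweeps are possible, and that after sweep $i$ the label of layer $\ell$ is

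$$\begin{cases}\ell+2c&\text{if }\ell\le i+1-c,\\ 2i+2-\ell&\text{if }i+1-c\le\ell\le i+1,\\ \ell&\text{if }\ell\ge i+1.\end{cases}$$

The formula holds for $i=0$, and the load starts in layer 1. When sweep $i$ comes to layer $\ell$, this layer has label $2i-\ell$ and its neighboring layers have label $2i+1-\ell$. So the layer can be flipped and the load can move on. After the sweep, the labels decrease from layer $\max(1,i-c+1)$ to layer $\min(i+1,Z)$, so the load can be pushed to the start of the next sweep. After the last sweep, every label has grown by $2c$.

Now consider the entry edges. The label of $y_e$ rises in steps of two from at most $\gamma-1$ to $\gamma+1+2e$. The residual edge $(y_e,g)$ does not prevent a flip from a level below $\gamma$. For $e\ge1$, as soon as $y_e$ has flipped to level $\gamma+1$, we let it push $F$ units back to $g$. This removes $(y_e,g)$ from the residual network, so the later flips of $y_e$ are possible too.

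These $c-1$ pushes reduce the load from $cF$ to $F$. The node $y_0$ reaches level $\gamma+1$ only with its last flip. After the last sweep, the load runs down from layer $Z$ to $y_0$ and is pushed to $g$.

It remains to obey the highest-level rule once flow has returned to $g$. Whenever some of this flow lies above the load, we push the highest such excess down the lane. This does not affect the moves of the load. No flow returns before sweep $H$, and from then on the load stays on levels at least $H-c+1>2c-1$. So the foot of the lane never has to be selected. When the load has left the track, all excess runs down to the foot. This proves Claim 9.

We finish the block with the usual return. All entry nodes are now above $g$, so $g$ can flip. It sends $F$ units back to the nodes $x_i$ and $(c-1)F$ units back to $a$, which cancels the flow on $(a,g)$. When $a$ has flipped, all labels of $D$ have grown by $2c$ since the start of the block, all excess is at $a$, and only the track edges of $D$ carry flow. The next block can begin.

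Since $c$ divides $H$, the condition of Claim 8 fails only if $2e\bmod c\in\{0,1\}$. This happens for exactly two values of $e$. So each block has $c-2\ge c/3$ slow epochs, and there are at least $n/3$ slow epochs in all. They contain at least $n^2\sqrt{cm}/3$ nonsaturating pushes. $\square$

## References

[1] D. Alistarh, N. Koval, G. Nadiradze, Efficiency guarantees for parallel incremental algorithms under relaxed schedulers, in: Proc. SPAA, 2019; arXiv:2003.09363.

[2] L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, in: Proc. FOCS, 2022.

[3] J. Cheriyan, S.N. Maheshwari, Analysis of preflow push algorithms for maximum network flow, SIAM J. Comput. 18 (1989) 1057–1086.

[4] J. Cheriyan, K. Mehlhorn, An analysis of the highest-level selection rule in the preflow-push max-flow algorithm, Inform. Process. Lett. 69 (1999) 239–242.

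[5] B.V. Cherkassky, An algorithm for constructing a maximal flow in a network with complexity $O(V^2\sqrt E)$, Mathematical Methods of Solution of Economical Problems 7 (1977) (in Russian).

[6] Z. Galil, An $O(V^{5/3}E^{2/3})$ algorithm for the maximal flow problem, Acta Inform. 14 (1980) 221–242.

[7] A.V. Goldberg, The partial augment-relabel algorithm for the maximum flow problem, in: Proc. ESA, 2008.

[8] A.V. Goldberg, R.E. Tarjan, A new approach to the maximum-flow problem, J. ACM 35 (1988) 921–940.

[9] U. Meyer, P. Sanders, Δ-stepping: a parallelizable shortest path algorithm, J. Algorithms 49 (2003) 114–152.

[10] J.B. Orlin, X.-Y. Gong, A fast max flow algorithm, arXiv:1910.04848, 2019.

[11] L. Tunçel, On the complexity of preflow-push algorithms for maximum flow problems, Algorithmica 11 (1994) 353–359.

[12] N. Zadeh, Theoretical efficiency of the Edmonds–Karp algorithm for computing maximal flows, J. ACM 19 (1972) 184–192.
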